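# An Entropy Inequality for the Scaled Gradient Projection Method in Poisson Image Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled gradient projection (SGP) method of Bonettini, Zanella and Zanni uses the diagonal scaling of the expectation maximization (EM) algorithm, clipped to $[1/L,L]$, with steps that may be much longer than the unit step of EM. General complexity bounds contain powers of $L$, although $L=10^{10}$ works well in practice. We study the nonnegatively constrained Poisson problem, assuming that the upper threshold is inactive and that the blurred lower threshold does not exceed the background. For arbitrary steplengths in a fixed interval $[\alpha_{min},\alpha_{max}]$, with monotone or nonmonotone line-search, we prove an $O(1/k)$ bound that is polylogarithmic in $L$. It depends on the problem only through the total counts and the initial misfit. We then show that SGP inherits the entropy inequality of EM, up to a vanishing remainder, with a step of length $t$ counted as $t$ EM iterations. The leading coefficient of the resulting rate is logarithmic in $L$, and it is asymptotically optimal as $L\to\infty$ for every steplength rule.

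AMS classification scheme numbers: 65K10, 65F22, 90C25

Keywords: Image deblurring, gradient projection methods, expectation maximization, convergence rates.

## 1. Introduction

A blurred image recorded by counting photons is modeled as a vector $b\in\mathbb R^N$ of Poisson variables with mean $z(x)=Ax+\mathrm{bg}\,\mathbf 1$. Here $x\ge0$ is the object, $\mathrm{bg}>0$ is the background, $\mathbf 1$ is the vector of ones, and $A$ is a nonnegative matrix with $A^T\mathbf 1=\mathbf 1$. The maximum likelihood estimates solve

$$\min_{x\ge0}\ J(x)=\sum_{j=1}^N\Big(z_j(x)-b_j-b_j\log\frac{z_j(x)}{b_j}\Big).\tag{1}$$

We denote a solution by $x^*$ and the optimal value by $J^*$.

The classical algorithm for (1) is EM, a gradient method with scaling $\mathrm{diag}(x^k)$ and unit steplength. For zero background, its theory rests on the inequality

$$KL(x^*,x^l)+\sum_{k=n}^{l-1}\big(J(x^k)-J^*\big)\le KL(x^*,x^n),\tag{2}$$

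where $KL(\bar x,x)=\sum_i(\bar x_i\log(\bar x_i/x_i)-\bar x_i+x_i)$ [2, 3, 4]. It yields an $O(1/k)$ rate that involves neither a Lipschitz constant nor the conditioning of $A$ [4]. Convergence with a background is proved in [5].

Bonettini, Zanella and Zanni [1] obtained a much faster method, SGP, by combining variable steplengths, a projection, a nonmonotone line-search and the scaling

$$D_k=\mathrm{diag}\big(\min\{L,\max\{1/L,x^k_i\}\}\big).\tag{3}$$

Their convergence theorem needs $L<\infty$, while their experiments use $L=10^{10}$. This suggests a question: *how much does the threshold $L$ cost, and does the guarantee (2) survive the long steps?*

The theory of variable metric methods does not answer it. The $O(1/k)$ rate in [6] requires scalings that tend to the identity, and the analysis in [7] uses a problem-dependent Kurdyka–Łojasiewicz inequality. The $O(1/k)$ bounds in [8] allow arbitrary bounded scalings in a monotone method. They depend on the Lipschitz constant of the gradient and on the extreme eigenvalues of the scalings, and so on powers of $L$.

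In this work we answer the question in terms of the quantities

$$\Phi=2\big(\|b\|_1+J(x^0)\big),\qquad \Lambda=1+\log(1+L\Phi).\tag{4}$$

We assume that $A\mathbf 1\le L\,\mathrm{bg}\,\mathbf 1$ and that no pixel of an iterate exceeds $L$. Let $t_k$ be the steplength after backtracking and $T_k=t_0+\dots+t_{k-1}$. We first prove that $J(x^k)-J^*\le C\Lambda^{M+7}\Phi/k$, where $M$ is the memory of the line-search and $C$ depends only on the steplength and line-search parameters. We then prove (2) for SGP, with weights $t_k$ in the sum, a thresholded entropy in place of $KL$, and a remainder $C\Lambda^{2M+7}\Phi n^{-1/8}$. With $c_*=\|x^*\|_1$, this gives

$$J(x^k)-J^*\le\frac{c_*\big(1+\log(1+Lc_*)\big)+C\Lambda^{2M+7}\Phi\,k^{-1/9}}{T_k}.$$

The difficulty lies in the long steps. Away from the thresholds, an unprojected step multiplies a pixel by $1+t(r-1)$, where $r$ is the EM factor. The proof of (2) needs $\log(1+t(r-1))\ge t\log r$, which fails whenever $t>1$ and $r\ne1$. The resulting loss resembles the second-order term in the analysis of the Prod algorithm [9]. It is weighted by the unknown solution, whereas the line-search only controls quantities weighted by the current iterate.

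The closest result known to us is due to Chok and Vasil [10]. They bound the gap by $\log N/T_k$ for a related iteration on the simplex. They require a Lipschitz gradient, steps below the inverse Lipschitz constant, and a further restriction that absorbs the loss just described; with a line-search they prove only asymptotic convergence. Asymptotic convergence is also known for affine scaling methods [11, 12] and for the exponentiated gradient method with the Armijo rule [13]. The recent Bregman analysis of EM in [14] uses steps of length at most one. We impose no such restriction on the steps, and we control the loss by summing by parts in the iteration index.

Section 2 describes the algorithm and its line-search. Section 3 contains the convergence analysis, section 4 gives three examples on the sharpness of the results, and section 5 concludes.

## 2. The algorithm and its basic properties

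### 2.1. Definitions and elementary estimates

We assume $b\ge0$, $b\ne0$ and $L>1$. Logarithmic terms with $b_j=0$ are omitted from (1). Scalar functions act on vectors componentwise, and $\xi_\pm=\max\{\pm\xi,0\}$. We set

$$\zeta(x)=\log z(x),\qquad r(x)=A^T\big(b/z(x)\big),\qquad g(x)=\nabla J(x)=\mathbf 1-r(x),$$

and

$$\|p\|_b^2=\sum_jb_jp_j^2,\qquad d(\xi)=\max\{\xi,1/L\},\qquad \Omega_0=\{x\ge0:J(x)\le J(x^0)\}.$$

The following assumptions hold throughout sections 2 and 3.

- **(A1)** $A\mathbf 1\le L\,\mathrm{bg}\,\mathbf 1$.
- **(A2)** No component of an iterate exceeds $L$.

By Lemma 2.1 below, (A2) is automatic if $L\ge\Phi$. In the experiments of [1], $A\mathbf 1=\mathbf 1$ and $L\,\mathrm{bg}>10^{13}$, and (A2) could fail only if one pixel exceeded twice the total flux. When $A\mathbf 1=\mathbf 1$, the constant starting image of [1] gives $\Phi\le2\|b\|_1(1+\log N)$.

Let $\psi(\rho)=\rho-1-\log\rho$. We shall use the bound $\psi(1+\eta)\le\eta^2$ for $\eta\ge-1/2$, and the identity

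$$E(x',x):=J(x')-J(x)-g(x)^T(x'-x)=\sum_jb_j\,\psi\big(z_j(x')/z_j(x)\big).\tag{5}$$

**Lemma 2.1** *Let $x,x'\in\Omega_0$. Then:*

*(i) $\|x\|_1\le\Phi$ and $\|\zeta(x)-\zeta(x')\|_\infty\le\Lambda-1$;*

*(ii) $A\,d(x)\le z(x)$, $\ \sum_id(x_i)r_i(x)\le\|b\|_1$ and $r_i(x)\le e^\Lambda$;*

*(iii) $\|\zeta(x')-\zeta(x)\|_b^2$ is at most $2\Lambda E(x',x)$, and also at most $4\Lambda\big(J(x)+J(x')-2J(\tfrac{x+x'}2)\big)$;*

*(iv) $\Gamma(x):=\sum_ix_i|g_i(x)|\le3\sqrt{\Phi\,(J(x)-J^*)}$.*

*Proof.* The $j$-th term of $J$ is at least $z_j/2-b_j\log2$, so $\|x\|_1\le\|z(x)\|_1\le\Phi$. By (A1), $\mathrm{bg}\le z_j(x)\le\mathrm{bg}(1+L\Phi)$. This proves (i).

Again by (A1), $A\,d(x)\le Ax+A\mathbf 1/L\le z(x)$. The inner product of this inequality with $b/z(x)$ gives the second claim of (ii), which implies $r_i\le L\Phi\le e^\Lambda$.

The first bound in (iii) follows from (i), (5) and $\psi(e^s)\ge s^2/(2+|s|)$. For the second, let $\bar x$ be the midpoint. Apply the first bound to the pairs $(x,\bar x)$ and $(x',\bar x)$, and use $E(x,\bar x)+E(x',\bar x)=J(x)+J(x')-2J(\bar x)$.

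For (iv), parts (i) and (ii) give $s:=\Gamma(x)/(4\Phi)\le1/2$. Replacing each $x_i$ by $x_i(1-s\,\mathrm{sign}\,g_i(x))$ changes each $z_j$ by a relative amount of at most $s$. By (5),

$$J^*\le J(x)-s\Gamma(x)+s^2\Phi=J(x)-\frac{3\Gamma(x)^2}{16\Phi}.\qquad\square$$

The projection can set a pixel to zero, so $KL(x^*,x^k)$ can be infinite. We therefore use the entropy associated with the thresholded scaling. For $\xi\ge0$, define

$$u(\xi)=\int_0^\xi\frac{\mathrm ds}{d(s)},\qquad h(\xi)=\int_0^\xi u(s)\,\mathrm ds,\qquad\chi(\xi)=\xi u(\xi)-h(\xi)=\int_0^\xi\min\{1,Ls\}\,\mathrm ds.$$

Thus $u(\xi)=L\xi$ for $\xi\le1/L$, and $u(\xi)=1+\log(L\xi)$ otherwise. In particular, $0\le u\le\Lambda$ on $[0,\Phi]$. Direct integration gives $h(\xi)\le\xi\log(1+L\xi)$ and $\chi(\xi)\le\xi$. The corresponding Bregman distance is

$$H(\bar x,x)=\sum_i\int_{x_i}^{\bar x_i}\big(u(s)-u(x_i)\big)\,\mathrm ds=\sum_i\big(h(\bar x_i)-\bar x_iu(x_i)+\chi(x_i)\big).\tag{6}$$

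It is nonnegative, and it equals $KL(\bar x,x)$ when all components of both vectors are at least $1/L$.

Part (iv) of the next lemma replaces the inequality that fails for long steps.

**Lemma 2.2** *Let $\xi,\xi'\in[0,\Phi]$, $v=(\xi'-\xi)/d(\xi)$ and $\Delta=u(\xi')-u(\xi)$. Then:*

*(i) $\Delta\le v$, and $\Delta\ge\log(1+v)$ if $v>-1$;*

*(ii) $|\Delta|\le2\Lambda|v|$ and $v-\Delta\le2\Lambda v^2$;*

*(iii) $\chi(\xi')-\chi(\xi)\le\xi v+\frac12d(\xi)v^2$;*

*(iv) if $0<t\le a$ and $tq\le v$, then $tq\le(1+aq)_+\Delta$.*

*Proof.* Since $d$ is nondecreasing and 1-Lipschitz, $d(s)$ lies between $d(\xi)$ and $d(\xi)+s-\xi$. Integrating $1/d$ gives (i).

By (i), $|\Delta|\le2|v|$ if $v\ge-1/2$. Otherwise $|\Delta|\le\Lambda\le2\Lambda|v|$. Moreover $v\ge-1$ and $v\le(1+v)\Delta$. The latter is trivial for $v=-1$, and otherwise follows from $\log(1+v)\ge v/(1+v)$. Hence $v-\Delta\le v\Delta\le2\Lambda v^2$.

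The function $\chi'(s)=s/d(s)$ is concave and nondecreasing, and it vanishes at zero. Therefore $|\chi'(s)-\chi'(\xi)|\le|s-\xi|/d(\xi)$, which gives (iii).

Part (iv) is trivial if $1+aq\le0$. Otherwise $1+tq>0$, and (i) gives $\Delta\ge tq/(1+tq)$. Thus

$$(1+aq)\Delta-tq\ge\frac{t(a-t)q^2}{1+tq}\ge0.\qquad\square$$

### 2.2. The SGP method

We state the method of [1] for problem (1). The stopping test is omitted, so the sequence becomes constant if it reaches a solution. We write $J_k=J(x^k)$, $g^k=g(x^k)$, $d^k=d(x^k)$, and similarly $z^k,\zeta^k,r^k,u^k$.

**Algorithm SGP.** Choose $x^0\ge0$, $\beta,\theta\in(0,1)$, $0<\alpha_{min}\le\alpha_{max}$ and an integer $M\ge1$. For $k=0,1,\dots$:

1. Choose any $\alpha_k\in[\alpha_{min},\alpha_{max}]$ and define $D_k$ by (3).
2. Set $y^k=(x^k-\alpha_kD_kg^k)_+$ and $F_k=\max_{0\le j\le\min(k,M-1)}J_{k-j}$.
3. Let $\lambda_k$ be the first $\lambda$ in $1,\theta,\theta^2,\dots$ such that
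$$J\big(x^k+\lambda(y^k-x^k)\big)\le F_k+\beta\lambda\,(g^k)^T(y^k-x^k).$$
4. Set $x^{k+1}=x^k+\lambda_k(y^k-x^k)$.

Step 3 is the nonmonotone rule of [15]. It terminates because $y^k-x^k$ is either zero or a descent direction [1, Lemma 2.3]. The values $F_k$ are nonincreasing, so all iterates lie in $\Omega_0$. We set

$$a=\max\{1,\alpha_{max}\},\qquad t_k=\lambda_k\alpha_k,\qquad\delta_k=F_k-J^*,$$

$$w_k=(g^k)^T(x^k-x^{k+1}),\qquad W_{n,l}=\sum_{k=n}^{l-1}w_k.$$

Note that $J_k-J^*\le\delta_k\le\Phi$. **From now on, $C$ denotes a positive constant depending only on $\beta,\theta,\alpha_{min},\alpha_{max}$ and $M$.** Its value may change from line to line.

By (A2), $D_k=\mathrm{diag}(d^k)$. The relative change of a pixel is therefore

$$v_i^k:=\frac{x_i^{k+1}-x_i^k}{d_i^k}=\max\Big\{-t_kg_i^k,\ -\lambda_k\frac{x_i^k}{d_i^k}\Big\}.\tag{7}$$

In particular $v_i^kg_i^k\le0$, and $v_i^k=-t_kg_i^k$ when $g_i^k\le0$. Since $g_i^k\le1$, we obtain

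$$v_i^k\ge-t_kg_i^k\ge-t_k,\qquad w_k=\sum_id_i^k|g_i^kv_i^k|,\qquad\sum_id_i^k(v_i^k)^2\le t_kw_k.\tag{8}$$

Let $\eta_j^k=z_j^{k+1}/z_j^k-1=\sum_i(A_{ji}d_i^k/z_j^k)v_i^k$. By Lemma 2.1(ii), the weights in this sum add up to at most one. Thus $\eta_j^k\ge-t_k$. For every convex $f$ with $f(0)=0$, Jensen's inequality gives

$$\sum_jb_jf(\eta_j^k)\le\sum_id_i^kr_i^kf(v_i^k).\tag{9}$$

### 2.3. Two properties of the line-search

The first property bounds the total predicted decrease, also in the nonmonotone case.

**Lemma 2.3** *Let $\kappa=8a\Lambda$. For all $k$ and $n$,*

$$|J_{k+1}-J_k|\le\kappa w_k,\qquad\|\zeta^{k+1}-\zeta^k\|_b^2\le C\Lambda^2w_k,\tag{10}$$

$$\sum_{k\ge n}w_k\le C\Lambda^{M-1}\delta_n.\tag{11}$$

*Proof.* The function $f(\eta)=\eta^2/(1+|\eta|)$ is convex, and $\psi(1+\eta)\le f(\eta)$ for $\eta\ge0$. If $\eta=\eta_j^k<0$, then $|\log(1+\eta)|\le2\Lambda|\eta|$, by Lemma 2.1(i) when $\eta<-1/2$ and directly otherwise. In that case

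$$\psi(1+\eta)\le\eta\log(1+\eta)\le2\Lambda\eta^2\le4\Lambda f(\eta).$$

Using (5), (9), $f(v)\le\min\{v^2,|v|\}$ and (8), we get

$$0\le J_{k+1}-J_k+w_k=E(x^{k+1},x^k)\le4\Lambda\sum_id_i^k(1+|g_i^k|)f(v_i^k)\le\kappa w_k.$$

Together with Lemma 2.1(iii), this proves (10).

Fix $k$ and put $\sigma_j=F_k-J_j$. For $j\ge k$, step 3 gives $\sigma_{j+1}\ge\beta w_j$. By (10),

$$\sigma_j\le\sigma_{j+1}+\kappa w_j\le(1+\kappa/\beta)\sigma_{j+1}.$$

Consequently,

$$F_k-F_{k+M}=\min_{1\le i\le M}\sigma_{k+i}\ge\beta(1+\kappa/\beta)^{1-M}w_k.$$

The left sides sum over $k\ge n$ to at most $M\delta_n$, which proves (11). $\square$

A long step can produce a very large gradient and force severe backtracking. The second property shows that this cannot last long.

**Lemma 2.4** *Let $c_0=\theta(1-\beta)$ and $\tau=\min\{\alpha_{min},c_0/8\}$. There is an integer $G\le C\Lambda^2$ such that any $G$ consecutive steplengths $t_k$ have sum at least $\tau$.*

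*Proof.* Put $G_1=\lfloor32\Lambda/c_0\rfloor+1$, $G=G_1\lceil2\Lambda\rceil+1$ and $R_k=\max_ir_i^k$. Suppose that the sum over $I=\{n,\dots,n+G-1\}$ is less than $\tau$.

For $k\in I$ we have $t_k<\alpha_{min}$, so the point $x^k+(x^{k+1}-x^k)/\theta$ was rejected. Since $F_k\ge J_k$ and $\eta_j^k/\theta\ge-1/8$, relations (5), (9) and (8) give

$$\frac{1-\beta}{\theta}\,w_k<\sum_jb_j\psi\big(1+\eta_j^k/\theta\big)\le\frac{R_kt_k}{\theta^2}\,w_k.$$

Hence $R_kt_k>c_0$ and $R_k>8$ on $I$. Also, $z^{k+1}\ge(1-t_k)z^k$ implies that $r^l\le2r^k$ whenever $k\le l$ both lie in $I$.

Let $k$ and $l=k+G_1$ lie in $I$, and suppose that $R_l\ge R_k/2$. Choose $i$ with $r_i^l=R_l$. For $k\le j<l$,

$$r_i^j\ge R_l/2>4,\qquad r_i^j\ge R_k/4\ge R_j/8.$$

Therefore $v_i^j=t_j(r_i^j-1)\ge c_0/16$. By Lemma 2.2(i), $u_i$ increases by at least $c_0/32$ in each of these $G_1$ steps. This is impossible, since $0\le u_i\le\Lambda$.

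Thus $R_k$ at least halves every $G_1$ steps within $I$. By Lemma 2.1(ii), $R_{n+G-1}\le2^{-2\Lambda}e^\Lambda<1$, a contradiction. $\square$

In particular,

$$\sum_{k=n}^{l-1}t_k\ge\frac{l-n}{C\Lambda^2}\qquad\text{whenever } l-n\ge G.\tag{12}$$

## 3. A convergence analysis for SGP

We derive one basic inequality for an arbitrary comparison image and use it three times. Comparison with a solution gives a first rate. Comparison with the midpoint of two iterates shows that the blurred iterates move slowly. With both facts available, the third use gives the entropy inequality.

### 3.1. A basic inequality and a first rate

Fix $\bar x\in\Omega_0$, and let $\bar z,\bar\zeta,\bar r,\bar g$ be the values at $\bar x$. The numbers $\pi_{ij}=\bar x_iA_{ji}b_j/\bar z_j$ satisfy $\sum_j\pi_{ij}=\bar x_i\bar r_i$ and $\sum_i\pi_{ij}\le b_j$. Define

$$q_i^k=-\bar g_i+\sum_jA_{ji}\frac{b_j}{\bar z_j}(\bar\zeta_j-\zeta_j^k),\qquad m_i^k=\max\{aq_i^k,-1\},$$

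$$\varepsilon_i^k=\bar x_i\big(t_kq_i^k-u_i^{k+1}+u_i^k\big).$$

The choice of $q^k$ adapts the use of Jensen's inequality in the proof of (2); compare [4, Lemma 3]. It is a lower bound for $-g^k$, because

$$-g_i^k-q_i^k=\sum_jA_{ji}\frac{b_j}{\bar z_j}\,\psi(\bar z_j/z_j^k)\ge0.\tag{13}$$

The definition also gives

$$\bar x_i|q_i^k|\le\bar x_i|\bar g_i|+\sum_j\pi_{ij}|\bar\zeta_j-\zeta_j^k|,\qquad|m_i^k|\le a|q_i^k|.\tag{14}$$

For any $p\in\mathbb R^N$, the Cauchy–Schwarz inequality with weights $\pi_{ij}$ yields

$$\sum_i\bar x_i|m_i^k-m_i^{k'}|\,|p_i|\le a\|\zeta^k-\zeta^{k'}\|_b\Big(\sum_i\bar x_i\bar r_ip_i^2\Big)^{1/2}.\tag{15}$$

By (8) and (13), $t_kq_i^k\le v_i^k$. Parts (ii) and (iv) of Lemma 2.2 therefore give two bounds on the error:

$$\varepsilon_i^k\le2\Lambda\bar x_i(v_i^k)^2,\qquad\varepsilon_i^k\le\bar x_im_i^k(u_i^{k+1}-u_i^k).\tag{16}$$

Summing the second bound by parts, we obtain

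$$\sum_{k=n}^{l-1}\varepsilon_i^k\le\bar x_i\Big(m_i^lu_i^l-m_i^nu_i^n-\sum_{k=n}^{l-1}(m_i^{k+1}-m_i^k)u_i^{k+1}\Big).\tag{17}$$

**Lemma 3.1** *For $\bar x\in\Omega_0$ and $n<l$,*

$$H(\bar x,x^l)+\sum_{k=n}^{l-1}t_k\big(J_k-J(\bar x)\big)\le H(\bar x,x^n)+aW_{n,l}+\sum_{k=n}^{l-1}\sum_i\varepsilon_i^k.\tag{18}$$

*Moreover, for every set $S$ of pixels, with $\mu(S)=\sum_{i\in S}\bar x_i(1+\bar r_i)$,*

$$\sum_{k=n}^{l-1}\sum_{i\in S}\varepsilon_i^k\le C\Lambda^2\Big(\mu(S)+\sqrt{\mu(S)(l-n)W_{n,l}}\Big).\tag{19}$$

*Proof.* By (5), $(g^k)^T(x^k-\bar x)=J_k-J(\bar x)+E(\bar x,x^k)$. By (13) and $\sum_i\pi_{ij}\le b_j$, we have $(-g^k-q^k)^T\bar x\le E(\bar x,x^k)$. Hence

$$J_k-J(\bar x)\le(g^k)^Tx^k+(q^k)^T\bar x.\tag{20}$$

Relation (7) implies $(v_i^k+t_kg_i^k)(x_i^k+d_i^kv_i^k/\lambda_k)=0$. Expanding this product and using Lemma 2.2(iii) and $\lambda_k\le1$, we find

$$\chi(x_i^{k+1})-\chi(x_i^k)+t_kg_i^kx_i^k\le\alpha_kd_i^k|g_i^kv_i^k|.$$

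Sum over $i$ and combine with (6) and (20). This gives (18) for one step, and summation over $k$ gives the general case.

For (19), sum (17) over $S$. By (14) and Lemma 2.1(i), $\bar x_i|m_i^k|\le a\Lambda\bar x_i(1+\bar r_i)$. The boundary terms thus contribute at most $2a\Lambda^2\mu(S)$. By (15) and (10), the other terms contribute at most

$$a\Lambda\sqrt{\mu(S)}\sum_{k=n}^{l-1}\|\zeta^{k+1}-\zeta^k\|_b\le C\Lambda^2\sqrt{\mu(S)(l-n)W_{n,l}}.\qquad\square$$

**Theorem 3.1** *Assume (A1) and (A2). There is $C_1\ge2$, depending only on $\beta,\theta,\alpha_{min},\alpha_{max},M$, such that every sequence generated by Algorithm SGP satisfies*

$$J(x^k)-J^*\le\delta_k\le C_1\frac{\Lambda^{M+7}\Phi}{k},\qquad k\ge1.$$

*Proof.* By (10), $\delta_{k+M}\le J_k-J^*+\kappa W_{k,k+M}$. With (11), this gives

$$\sum_{k=n}^{l-1}t_k\delta_{k+M}\le\sum_{k=n}^{l-1}t_k(J_k-J^*)+C\Lambda^M\delta_n.\tag{21}$$

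Let $n\ge n_0:=\max\{G,M\}$. Apply Lemma 3.1 with $\bar x=x^*$, $l=2n$ and $S$ the set of all pixels. Then $\mu(S)\le2\Phi$ and $H(x^*,x^n)\le\Lambda\Phi$. Using (11), (12), (21) and $\delta_n\le\Phi$, we get

$$n\delta_{3n}\le C\Lambda^2\Big(\Lambda^{M+1}\Phi+\Lambda^2\sqrt{\Lambda^{M-1}\Phi\,n\delta_n}\Big).$$

The numbers $X_n=n\delta_n/(\Lambda^{M+7}\Phi)$ therefore satisfy $X_{3n}\le C(1+\sqrt{X_n})$. For $n\le n_0$ we have $X_n\le C$, because $n_0\le C\Lambda^2$. By induction, $X_{3^jn_0}$ is bounded by a constant $C$ independent of $j$. The monotonicity of $\delta_n$ extends the bound to all indices. $\square$

### 3.2. The motion of the blurred iterates

Summing (10) gives $\|\zeta^l-\zeta^n\|_b^2\le C\Lambda^2(l-n)W_{n,l}$. The next lemma removes the factor $l-n$. This gain is what makes the remainder in the entropy inequality vanish.

**Lemma 3.2** *For all $n<l$, $\ \|\zeta^l-\zeta^n\|_b^2\le C\Lambda^5W_{n,l}$.*

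*Proof.* Call an index $k$ *regular* if $t_k\ge\tau/G$. We first take $n$ and $l$ regular with $\nu:=l-n\ge G$, and prove the bound with $W:=W_{n,l+1}$ in place of $W_{n,l}$. Set

$$\bar x=\tfrac12(x^n+x^l),\qquad\hat d_i=\max_{n\le k\le l}d_i^k,\qquad S=\Big\{i:\min_{n\le k\le l}d_i^k<\hat d_i/4\Big\}.$$

We estimate the right side of (18) separately on $S$ and on its complement. The $i$-th term of $H(\bar x,x^n)$ is at most $|x_i^l-x_i^n|\,|u_i^l-u_i^n|$.

*Pixels outside $S$.* Here $\bar x_i\le\hat d_i\le4d_i^k$ for $n\le k\le l$. By (8) and the first bound in (16), their errors sum to at most $8a\Lambda W$. Their contribution to $H(\bar x,x^n)$ is at most

$$\sum_{i\notin S}\frac{4(x_i^l-x_i^n)^2}{\hat d_i}\le4\nu\sum_{k=n}^{l-1}\sum_id_i^k(v_i^k)^2\le4a\nu W.$$

*Pixels in $S$.* We have $\big|\sqrt{d_i^{k+1}}-\sqrt{d_i^k}\big|\le\sqrt{d_i^k}\,|v_i^k|$. For $i\in S$, these increments add up to at least $\frac12\sqrt{\hat d_i}$. The Cauchy–Schwarz inequality and (8) give

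$$\sum_{i\in S}\hat d_i\le4a\nu W.$$

The contribution of $S$ to $H(\bar x,x^n)$ is therefore at most $4a\Lambda\nu W$.

Next we bound $\mu(S)$. The inequality $\bar x_i/\bar z_j\le x_i^n/z_j^n+x_i^l/z_j^l$ gives $\bar x_i\bar r_i\le x_i^nr_i^n+x_i^lr_i^l$. For $k\in\{n,l\}$,

$$x_i^kr_i^k\le2\hat d_i+d_i^k(g_i^k)_-^2,\qquad\sum_id_i^k(g_i^k)_-^2\le\frac{w_k}{t_k}\le\frac{\nu W}{\tau},$$

where the last step uses regularity. Hence $\mu(S)\le C\nu W$. By (19), the errors on $S$ sum to at most $C\Lambda^2\nu W$.

Combining these estimates in (18), we obtain

$$\sum_{k=n}^{l-1}t_k\big(J_k-J(\bar x)\big)\le C\Lambda^2\nu W.$$

By (12), some $k\in[n,l)$ satisfies $J_k-J(\bar x)\le C\Lambda^4W$. By (10), both $J_n$ and $J_l$ are at most $J_k+\kappa W$. Lemma 2.1(iii) now gives $\|\zeta^l-\zeta^n\|_b^2\le C\Lambda^5W$.

Finally, let $n<l$ be arbitrary. If $l-n\le3G$, the claim follows from (10) and the Cauchy–Schwarz inequality. Otherwise, Lemma 2.4 provides regular indices $n'\in[n,n+G)$ and $l'\in[l-G,l)$, with $l'-n'\ge G$. Apply the estimate just proved on $[n',l']$, noting that $l'+1\le l$, and the short-interval estimate on $[n,n']$ and $[l',l]$. $\square$

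**Lemma 3.3** *Let $K\ge1$ be an integer and $n<l\le n+K$. Suppose that $\delta_n\le C_1\Lambda^{M+7}\Phi/K$, and that $\bar x\ge0$ satisfies $J(\bar x)-J^*\le\delta_n$. Then*

$$aW_{n,l}+\sum_{k=n}^{l-1}\sum_i\varepsilon_i^k\le C\Lambda^{2M+7}\Phi K^{-1/8}.$$

*Proof.* Note that $\bar x\in\Omega_0$. By (11), $W:=W_{n,l}\le C\Lambda^{2M+6}\Phi/K$. Lemma 2.1(iii) gives $\|\zeta^k-\bar\zeta\|_b^2\le8\Lambda\delta_n$ for $k\ge n$. By (14) and Lemma 2.1(iv),

$$\max\Big\{\Gamma(\bar x),\ \sum_i\bar x_i|q_i^k|\Big\}\le C\sqrt{\Lambda\Phi\delta_n}\le Q:=C\Lambda^{M/2+4}\Phi K^{-1/2},\qquad k\ge n.\tag{22}$$

After summation over $i$, the boundary terms in (17) are thus at most $2a\Lambda Q$.

We next bound the variation of $u^k$. Since $v_i^k\ge t_kq_i^k$, Lemma 2.2(ii) gives $(u_i^{k+1}-u_i^k)_-\le2a\Lambda|q_i^k|$. The total increase of $u_i$ exceeds its total decrease by at most $\Lambda$. Hence

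$$V:=\sum_{k=n}^{l-1}\sum_i\bar x_i|u_i^{k+1}-u_i^k|\le\Lambda\Phi+4a\Lambda KQ\le C\Lambda^{M/2+5}\Phi K^{1/2}.$$

Choose a partition $n=k_0<\dots<k_s=l$ into $s\le2K^{3/4}$ blocks of length at most $2K^{1/4}$. For $k_j\le k<k_{j+1}$, put $p^k=u^{k+1}-u^{k_j}$. The last term of (17), summed over $i$, equals $-(\Sigma_1+\Sigma_2)$, where

$$\Sigma_1=\sum_{j=0}^{s-1}\sum_i\bar x_i\big(m_i^{k_{j+1}}-m_i^{k_j}\big)u_i^{k_j},\qquad\Sigma_2=\sum_{k=n}^{l-1}\sum_i\bar x_i\big(m_i^{k+1}-m_i^k\big)p_i^k.$$

By (15), Lemma 2.1(ii) and Lemma 3.2,

$$|\Sigma_1|\le a\Lambda\sqrt\Phi\sum_j\|\zeta^{k_{j+1}}-\zeta^{k_j}\|_b\le C\Lambda\sqrt{\Phi\,s\,\Lambda^5W}\le C\Lambda^{M+13/2}\Phi K^{-1/8}.$$

For $\Sigma_2$, we use $|p_i^k|\le\Lambda$, $\ \bar r_i\le1+|\bar g_i|$ and $\sum_k\sum_i\bar x_i|p_i^k|\le2K^{1/4}V$. With (22), these give

$$\sum_k\sum_i\bar x_i\bar r_i(p_i^k)^2\le2\Lambda K^{1/4}V+\Lambda^2KQ\le C\Lambda^{M/2+6}\Phi K^{3/4}.$$

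By (15), (10) and the Cauchy–Schwarz inequality in $k$,

$$|\Sigma_2|\le C\big(\Lambda^2W\big)^{1/2}\big(\Lambda^{M/2+6}\Phi K^{3/4}\big)^{1/2}\le C\Lambda^{5M/4+7}\Phi K^{-1/8}.$$

Each of the terms $aW$, $2a\Lambda Q$, $|\Sigma_1|$ and $|\Sigma_2|$ is within the stated bound. $\square$

### 3.3. The entropy inequality and its consequences

We can now prove the main result. For $n=0$, we read $1/n$ as $+\infty$.

**Theorem 3.2** *Assume (A1) and (A2), and let $\{x^k\}$ be generated by Algorithm SGP. For all $0\le n<l$ and every $\bar x\ge0$ with $J(\bar x)\le J(x^{l-1})$,*

$$H(\bar x,x^l)+\sum_{k=n}^{l-1}t_k\big(J(x^k)-J(\bar x)\big)\le H(\bar x,x^n)+C\Lambda^{2M+7}\,\Phi\,\min\Big\{\frac1n,\frac{\delta_n}{\Phi}\Big\}^{1/8}.\tag{23}$$

*In particular, (23) holds for every solution $\bar x$ of (1).*

*Proof.* If $\delta_n=0$, the sequence is constant from index $n$ on and $J(\bar x)=J^*$, so the claim is trivial. Otherwise, put $K_0=\max\{n,\lceil\Phi/\delta_n\rceil\}$. Theorem 3.1 and $\lceil\Phi/\delta_n\rceil\le2\Phi/\delta_n$ give $\delta_n\le C_1\Lambda^{M+7}\Phi/K_0$.

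Cut $[n,l]$ at the points $n+2^jK_0<l$, $j\ge0$. The first index $n'$ of each piece satisfies $J(\bar x)-J^*\le\delta_{l-1}\le\delta_{n'}$. Lemma 3.3 applies to the first piece with $K=K_0$. By Theorem 3.1, it applies to the piece starting at $n+2^jK_0$ with $K=2^jK_0$. The resulting bounds form a geometric series with sum at most $C\Lambda^{2M+7}\Phi K_0^{-1/8}$. Substitution in (18) proves (23). $\square$

Inequality (23) gives a rate whose leading coefficient does not involve $\beta,\theta,\alpha_{min},\alpha_{max}$ or $M$.

**Theorem 3.3** *Assume (A1) and (A2), and let $c_*=\|x^*\|_1$. Then $c_*\le\|b\|_1$, and every sequence generated by Algorithm SGP satisfies*

$$T_k\big(J(x^k)-J^*\big)\le c_*\big(1+\log(1+Lc_*)\big)+C\Lambda^{2M+7}\Phi\,k^{-1/9},\qquad k\ge1.\tag{24}$$

*Proof.* Since $\Gamma(x^*)=0$, we have $c_*=\sum_ix_i^*r_i(x^*)\le\|b\|_1$.

Put $n=\lceil k^{8/9}\rceil$. We bound $T_k\delta_k=\sum_{j<k}t_j\delta_k$. By Theorem 3.1, the terms with $j<n$ or $j>k-M$ contribute at most

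$$a(n+M)\delta_k\le C\Lambda^{M+7}\Phi k^{-1/9}.$$

For the other terms, $\delta_k\le\delta_{j+M}$. By (21), Theorem 3.1 and (23), they contribute at most

$$H(x^*,x^n)+C\Lambda^{2M+7}\Phi n^{-1/8}.$$

By (6), $H(x^*,x^n)\le c_*\log(1+Lc_*)+\|x^n\|_1$. Finally, $J(x)$ differs from $\|x\|_1-b^T\zeta(x)$ by a constant. Lemma 2.1(iii) therefore gives

$$\|x^n\|_1-c_*=J_n-J^*+b^T\big(\zeta^n-\zeta(x^*)\big)\le\delta_n+2\sqrt{\Lambda\Phi\delta_n}.$$

By Theorem 3.1, this is absorbed in the remainder of (24). $\square$

The comparison image in Theorem 3.2 need not solve (1). It can be the true object $x^\dagger$, which matters because SGP is normally stopped early.

**Corollary 3.1** *Assume (A1) and (A2). Let $x^\dagger\ge0$, and suppose that $J(x^k)\ge J(x^\dagger)$ for all $k<k_*$. Then*

$$H(x^\dagger,x^l)\le H(x^\dagger,x^n)+C\Lambda^{2M+7}\Phi\,n^{-1/8},\qquad1\le n<l\le k_*.$$

*Proof.* Apply (23) with $\bar x=x^\dagger$ and drop the sum, which is nonnegative. $\square$

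Thus, up to the remainder, the reconstruction error cannot increase before the misfit falls below that of the true object. This is the level that a discrepancy principle for Poisson data aims to detect [16]. Monotonicity results of this type for EM are given in [17].

## 4. Examples

### 4.1. The role of the scaling

Theorem 3.1 does not follow from the eigenvalue bounds on $D_k$ alone. Take $N=1$, $A=1$, $\mathrm{bg}=1$, $b\ge1$, $x^0=3b-1$ and $L=4b$. Then $J^*=0$ and $\Phi=2b(1+\psi(3))<L$, so (A1) and (A2) hold.

Replace (3) by $D_k=1$. Since $g\le1$, each step decreases $x$ by at most $\alpha_{max}$. Hence

$$J_k\ge b\,\psi(2)>\Phi/14\qquad\text{for all }k\le L/(4\alpha_{max}).$$

With the scaling (3), Theorem 3.1 brings the gap below this level in a number of iterations polylogarithmic in $L$.

### 4.2. The role of the threshold and of the remainder

Take $N=2$, $A=I$, $\mathrm{bg}=1$, $b=(2,18)$ and $L\ge55$. Then $x^*=(1,17)$ and $J^*=0$. We use the initialization of [1], namely $x^0=(9,9)$ and $\alpha_0=1.3$. Here $\Phi<55$, so (A1) and (A2) hold. A computation gives

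$$g^0=(0.8,-0.8),\qquad y^0=(0,18.36),\qquad(g^0)^T(x^0-y^0)=14.688,$$

together with $J(x^0)>7.36$ and $J(y^0)<0.44$. For every $\beta\le0.4$ the full step is accepted, and it erases the first pixel. Without the lower threshold, that pixel would remain zero forever.

With the threshold, $r_1\le2$ and Lemma 2.2(i) give $u_1^k\le T_k$ for $k\ge1$. As long as $T_k\le\log L$, we therefore have $x_1^k\le1/e$ and $J_k>1/8$, whatever the later steplengths are.

Moreover, $H(x^*,x^0)<8.7$, while $H(x^*,x^1)\ge h(1)>\log L$. For $L=10^{10}$ the entropy error more than doubles in the first step. The remainder in (23) therefore cannot be omitted.

### 4.3. Optimality of the leading coefficient

The last example is a two-pixel periodic blur, with a starting image that puts all the flux in the wrong pixel.

**Proposition 4.1** *Fix $L\ge60$ and the parameters of Algorithm SGP, and put $\omega=1/\log L$. There is a family of problems and starting points, indexed by small $\gamma>0$, that satisfy (A1), (A2), $c_*\le1$ and $\Phi<4$ and have the following property. For every choice of the steplengths there is an index $l$ such that, as $\gamma\to0$,*

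$$l\to\infty,\qquad T_l\big(J(x^l)-J^*\big)\ge\Big(1-\frac2L-\omega\Big)\log(L\omega)-o(1).$$

*Proof.* Take

$$A=\frac12\begin{pmatrix}1+\gamma&1-\gamma\\1-\gamma&1+\gamma\end{pmatrix},\qquad b=(1,0),\qquad\mathrm{bg}=\frac1L,\qquad c_*=1-\frac{2}{L(1+\gamma)}.$$

The gradient at $x^*=(c_*,0)$ is $(0,2\gamma/(1+\gamma))$. Thus $x^*$ is a solution, and convexity gives

$$J(x)-J^*\ge\frac{2\gamma}{1+\gamma}\,x_2.\tag{25}$$

Start from $x^0=(0,c_*)$. Then $\delta_0=O(\gamma)$ and $\Phi\to2(1+\log2)<4$, so (A1) and (A2) hold for small $\gamma$.

All $o(1)$ terms below are uniform in $k$ and in the steplengths. By Lemma 2.1(iii), $z_1^k=1/2+o(1)$. Together with (7) and (11), this gives

$$g^k=o(1),\qquad x_1^k+x_2^k=1-\frac2L+o(1),\qquad x^{k+1}-x^k=o(1),\qquad\sum_kw_k=o(1).$$

By (25) and Theorem 3.1, $x_2^k\to0$ as $k\to\infty$. So there is a first index $l$ with $x_1^l\ge\omega$, and

$$x_2^k\ge1-2/L-\omega-o(1)\ge1/2,\qquad k\le l.\tag{26}$$

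Let $n$ be the smallest index such that $x_1^k\ge1/L$ for all $k\in[n,l]$. Then $x_1^n=1/L+o(1)$ and $x_2^l<x_2^n$.

For $n\le k<l$ the projection is inactive, so $v_i^k=t_k(r_i^k-1)$. With $\gamma'=2\gamma/(1-\gamma)$, we have $r_1=(1+\gamma')r_2$, and hence

$$v_1^k=\gamma't_k+(1+\gamma')v_2^k.$$

By Lemma 2.2(ii), (8) and (26),

$$\sum_{k=n}^{l-1}v_2^k\le u_2^l-u_2^n+4a\Lambda W_{n,l}\le o(1).$$

Lemma 2.2(i) then gives

$$\log(L\omega)-o(1)\le u_1^l-u_1^n\le\sum_{k=n}^{l-1}v_1^k\le\gamma'T_l+o(1).$$

In particular, $l\ge T_l/a\to\infty$. Combining this bound with (25) and (26) proves the claim. $\square$

Along this family the remainder in (24) tends to zero, and the leading term is at most $1+\log(1+L)$. The ratio of this quantity to the lower bound tends to one as $L\to\infty$. Hence, for any steplength rule, (24) becomes false if its leading term is multiplied by a fixed factor smaller than one.

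## 5. Conclusions

Under (A1) and (A2), SGP with the scaling (3) retains the entropy inequality of EM up to a vanishing remainder, although its steps may be long, may increase the objective and may erase pixels of the solution. The threshold $L$ enters the bounds only through its logarithm. The leading term of the rate depends on the steplengths only through their sum, which gives a theoretical reason to prefer rules whose long steps are often accepted.

The constants and the powers of $\Lambda$ in the remainders are large and have not been optimized. The bounds therefore describe the dependence on $L$ and on the problem, but do not predict the iteration counts observed in [1]. We have not proved that the particular steplength rule of [1] makes $T_k/k$ large, and the analysis does not cover the flux conservation constraint or penalized objectives.
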